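# On the sharp discrepancy threshold for Landweber–Kaczmarz methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider operators from a uniformly convex and smooth Banach space $X$ into a Banach space $Y$ which satisfy the tangential cone condition with constant $\eta<1$. For suitable initial guesses, the Landweber–Kaczmarz method of Leitão and Marques Alves is terminated by the discrepancy principle if $\tau>(1+\eta)/(1-\eta)$. We show that the exact threshold for $\tau$ is the modulus of squareness of $Y^*$ at $\eta$. Above this value the method, with a rescaled step size, terminates, and it regularizes if $Y$ is uniformly smooth. Below it there are problems on which no choice of step sizes leads to termination. The known bound is therefore optimal exactly when $Y$ is not uniformly non-square, while for Hilbert data spaces the threshold is $1/\sqrt{1-\eta^2}$. If $X$ and $Y$ are infinite dimensional and $Y=L^s$, $1\le s\le\infty$, the same threshold applies to every algorithm: below it, at a fixed small noise level, no finite number of evaluations of the operator and its derivative on a bounded domain guarantees that the discrepancy level is reached.

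## 1. Introduction

### 1.1. The discrepancy principle for nonlinear systems

This paper determines how closely an iterative method can be asked to fit the noisy data of a nonlinear ill-posed system.

Throughout, $X$ and $Y$ are real Banach spaces of dimension at least two, and $X$ is uniformly convex and smooth. We consider the system
$$F_i(x)=y_i,\qquad i=1,\dots,m, \tag{1}$$
where $F_i:D\subset X\to Y$ and the available data satisfy $\|y_i^\delta-y_i\|\le\delta_i$. The nonlinearity is restricted by the *tangential cone condition*
$$\|F_i(x')-F_i(x)-F_i'(x)(x'-x)\|\le\eta\|F_i(x')-F_i(x)\|, \tag{2}$$
with a fixed $\eta\in(0,1)$.

Let $J_p$ be the duality mapping of $X$, and put $i_n=(n\bmod m)+1$ and $R_n=F_{i_n}(x_n)-y^\delta_{i_n}$. Step $n$ of the Landweber–Kaczmarz (LK) iteration is *active* if $\|R_n\|>\tau\delta_{i_n}$. In that case
$$J_p(x_{n+1})=J_p(x_n)-\nu_nF'_{i_n}(x_n)^*f_n, \tag{3}$$
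where $\nu_n\ge0$ and $f_n$ is any *norming functional* of $R_n$, that is, $\|f_n\|=1$ and $f_n(R_n)=\|R_n\|$. Otherwise $x_{n+1}=x_n$. The gauge of the duality mapping of $Y$ has been absorbed into $\nu_n$.

The steps $jm,\dots,jm+m-1$ form the $j$th cycle. The discrepancy principle terminates the iteration after the first cycle without active steps.

Leitão and Marques Alves [12] analyze this method under the condition
$$\tau>\frac{1+\eta}{1-\eta}. \tag{4}$$
We ask how far (4) can be relaxed by a better analysis, by other step sizes, or by a different algorithm.

### 1.2. Earlier work

- Hanke, Neubauer and Scherzer [6] treated the Landweber iteration in Hilbert spaces with $\eta<1/2$ and $\tau>2(1+\eta)/(1-2\eta)$. Its loping Kaczmarz version is studied in [4].
- Hanke [5] obtained a smaller factor for the Landweber iteration in Hilbert spaces. Depending on the nonlinearity, it may be arbitrarily close to one.
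- Kindermann [11, lemma 2.7] used the squared form of (2) in Hilbert spaces. His estimate shows that the negative gradient is a descent direction for the distance to any point whose residual is smaller by a factor exceeding $1+(1-\eta^2)^{-1/2}$.
- The Banach space theory was developed in [16, 10, 12, 9]. Condition (4) is also the one imposed in later work with Hilbert data spaces; see [13] and [8, theorem 3.1].
- In computations $\tau$ is often set by hand, for instance to $1.1$, and such choices sometimes fail [7].

The conditions on $\tau$ in these works are sufficient ones. We know of no published matching lower bound, nor of a result identifying how the threshold depends on $Y$.

The answer involves the *modulus of squareness* $\xi_Z$ of a normed space $Z$. It was introduced by Przesławski and Yost [15] in the study of Lipschitz set-valued maps, and developed in [1, 3].

### 1.3. The threshold

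Define
$$\tau_Y=\tau_Y(\eta):=\sup\left\{\frac{\|f-g\|}{1-g(u)}:\ u\in Y,\ f,g\in Y^*,\ \|u\|=\|f\|=f(u)=1,\ \|g\|\le\eta\right\}. \tag{5}$$
We show that $\tau_Y(\eta)=\xi_{Y^*}(\eta)$. For problems satisfying the hypotheses of [12] listed in assumption 3.1, we prove the following.

- If $\tau>\tau_Y$, the method of [12] with a rescaled step size terminates for noisy data. It is a regularization method if $Y$ is uniformly smooth (lemma 3.3, theorem 4.2).
- If $1\le\tau<\tau_Y$, then for every $X$ and $Y$ there are problems on which (3) never terminates, whatever the step sizes (theorem 5.3).
- If $1\le\tau<\tau_Y$, $X=\ell^p$, and $Y$ is $\ell^s$ or $L^s(0,1)$, one fixed smooth, compact and injective operator causes non-termination at arbitrarily small noise levels. This holds for generic $x_0$ and all step sizes $\nu_n\le\|x_n\|^{p-1}$, including those of [12] (theorem 5.4).
- If $X$ and $Y$ are infinite dimensional and $Y$ is a Lebesgue space, then at small noise levels $\tau_Y$ separates finite from infinite worst-case evaluation complexity on a bounded domain, even for randomized algorithms (theorem 5.6).

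For example, with $\tau=1.1$ condition (4) requires $\eta<1/21$. For a Hilbert data space the true limit is $\eta\approx0.417$. For $L^1$ and $L^\infty$ data no algorithm can raise the limit $1/21$, in the sense of theorem 5.6. We make no claim about the endpoint $\tau=\tau_Y$.

### Outline of the manuscript

Section 2 collects the geometric tools. Section 3 formulates the algorithm and proves monotonicity and termination for $\tau>\tau_Y$, and section 4 treats convergence. The lower bounds are proved in section 5. Section 6 lists the remaining questions.

## 2. Overview of duality mappings and the modulus of squareness

### 2.1. Duality mappings and Bregman distances

Fix $p,q\in(1,\infty)$ with $p+q=pq$. We use the following facts from [2] and [16, section 2]. The mapping $J_p$ satisfies $\|J_p(x)\|=\|x\|^{p-1}$, and its inverse $J_q$ is continuous. The Bregman distance
$$D_p(x',x)=p^{-1}\|x'\|^p+q^{-1}\|J_p(x)\|^q-\langle x',J_p(x)\rangle \tag{6}$$
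is continuous in $x$. On bounded sets, $D_p(x',x)\to0$ implies $\|x'-x\|\to0$.

Let $\rho_Z(t)=\sup\{\frac12(\|z+z'\|+\|z-z'\|)-1:\|z\|=1,\ \|z'\|\le t\}$ be the modulus of smoothness of $Z$. The function $\psi(t):=\rho_{X^*}(t)/t$ is continuous and strictly increasing, and $\psi(0+)=0$. The Xu–Roach inequality [17], in the form derived in [12, equations (15), (16)], gives a constant $C_q=2^qG_q$ such that
$$q^{-1}\|x^*+\zeta\|^q\le q^{-1}\|x^*\|^q+\langle J_q(x^*),\zeta\rangle+C_q\,t\psi(t)\|x^*\|^q \tag{7}$$
whenever $0<t\le1$ and $\|\zeta\|\le t\|x^*\|$. We need a standard consequence.

**Lemma 2.1.** *There is a constant $K$ such that $\|J_q(x^*+\zeta)-J_q(x^*)\|\le K\psi(t)\|x^*\|^{q-1}$ whenever $0<t\le1$ and $\|\zeta\|\le t\|x^*\|$.*

**Proof.** The function $\Psi(\zeta)=q^{-1}\|x^*+\zeta\|^q-q^{-1}\|x^*\|^q-\langle J_q(x^*),\zeta\rangle$ is convex and nonnegative. If $\|\zeta\|,\|\zeta'\|\le t\|x^*\|/2$, then (7) gives
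$$\langle\Psi'(\zeta),\zeta'\rangle\le\Psi(\zeta+\zeta')\le C_qt\psi(t)\|x^*\|^q.$$
This proves the claim, with $K=2C_q$, for $\|\zeta\|\le t\|x^*\|/2$. For general $\zeta$ and $t\le1/2$, apply this to four equal pieces of the segment $[x^*,x^*+\zeta]$, on which the norm lies between $\|x^*\|/2$ and $2\|x^*\|$. For $t>1/2$ the claim follows from $\psi(t)\ge\psi(1/2)>0$. □

### 2.2. The modulus of squareness

For $g,h\in Z$ with $\|g\|<1<\|h\|$, let $z(g,h)$ be the unit vector on the segment $[g,h]$. The modulus of squareness is
$$\xi_Z(\eta)=\sup\left\{\frac{\|h-z(g,h)\|}{\|h\|-1}:\ \|g\|\le\eta,\ \|h\|>1\right\}.$$
Parts (b)–(d) below correspond to known properties of this modulus [15, 1]. We include short proofs.

**Proposition 2.2.**

*(a) $\tau_Y(\eta)=\xi_{Y^*}(\eta)$.*

*(b) If $Y$ is a Hilbert space, then $\tau_Y(\eta)=(1-\eta^2)^{-1/2}$.*

*(c) $\tau_Y(\eta)\le(1+\eta)/(1-\eta)$. Equality holds if and only if $Y$ is not uniformly non-square, that is, if there are unit vectors $e_1,e_2$ with both $\|e_1\pm e_2\|$ arbitrarily close to $2$.*

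*(d) $1+\rho_{Y^*}(\eta)\le\tau_Y(\eta)\le1+2\rho_{Y^*}(\eta)/(1-\eta)$.*

**Proof.** (a) Write $z(g,h)=f$ and $h=f+t(f-g)$ with $t>0$. If $f$ attains its norm at the unit vector $u$, then $\|h\|-1\ge t(1-g(u))$, so the quotient defining $\xi_{Y^*}$ is at most $\tau_Y$. Such $f$ are dense in the unit sphere by the Bishop–Phelps theorem. Hence $\xi_{Y^*}(\eta)\le\tau_Y$.

Conversely, take $u,f,g$ as in (5). By continuity we may assume $\|g\|<\eta$. For small $t>0$, the number $N=\|f-t(f-g)\|$ satisfies $1-t(1-g(u))\le N<1$ and $\|g/N\|\le\eta$. The pair $(g/N,f/N)$ gives
$$\xi_{Y^*}(\eta)\ge\frac{t\|f-g\|}{1-N}\ge\frac{\|f-g\|}{1-g(u)}.$$

(b) The quotient in (5) is the reciprocal of the cosine of the angle between $u$ and $u-g$. The largest such angle is $\arcsin\eta$.

(c) The inequality is immediate. If equality holds, then along a maximizing sequence $g(u)\to\eta$, and there are unit vectors $e$ with $f(e)\to1$ and $g(e)\to-\eta$. Testing with $f$ and $g/\eta$ shows that $\|u\pm e\|\to2$.

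Conversely, suppose $\|e_1\pm e_2\|>2-\epsilon$, and let $f_\pm$ norm $e_1\pm e_2$. Then $f_\pm(e_1)>1-\epsilon$ and $\pm f_\pm(e_2)>1-\epsilon$. Thus $\|e_1+\sqrt\epsilon\,e_2\|\ge(1-\epsilon)(1+\sqrt\epsilon)$, and a norming functional $f$ of this vector has $f(e_2)\ge1-2\sqrt\epsilon$. Let $u$ be the normalized vector and $g=\eta f_-$. As $\epsilon\to0$, we get $(f-g)(e_2)\to1+\eta$ and $g(u)\to\eta$.

(d) The upper bound follows from $\|f-g\|-(1-g(u))\le\|f-g\|+\|f+g\|-2$. For the lower bound, add the two inequalities $\|f\mp g\|\le\tau_Y(1\mp g(u))$ and use the Bishop–Phelps theorem. □

In particular, $\tau_Y=(1+\eta)/(1-\eta)$ for $Y=L^1$ and $Y=L^\infty$. For $Y=L^s$ with $1<s<\infty$, the difference $\tau_Y-1$ has exact order $\eta^{\min\{2,s/(s-1)\}}$ as $\eta\to0$.

The next two lemmas connect $\tau_Y$ with (2). One should think of $R$ as $F(x)-y^\delta$, of $w$ as $F(x)-y$, and of $a$ as $F'(x)(x-\bar x)$, where $F(\bar x)=y$.

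**Lemma 2.3.** *Let $\|R-w\|\le\delta$, $\|a-w\|\le\eta\|w\|$ and $\|R\|>\tau_Y\delta$. Then every norming functional $f$ of $R$ satisfies*
$$f(a)\ge(1-\eta)(\|R\|-\tau_Y\delta).$$

**Proof.** Put $u=R/\|R\|$ and choose $g$ with $\|g\|\le\eta$ and $g(w)=\eta\|w\|$. Then
$$f(a)\ge(f-g)(w)\ge(1-g(u))\|R\|-\|f-g\|\delta\ge(1-g(u))(\|R\|-\tau_Y\delta).\qquad\square$$

If $f$ norms $u$ and $f_1$ norms $u_1$, then $(f_1-f)(u_1-u)\ge0$. Consequently,
$$u_1=u-ta+e,\quad t>0\quad\Longrightarrow\quad f_1(a)\le f(a)+2\|e\|/t. \tag{8}$$

**Lemma 2.4.** *Let $1\le\tau<\tau_Y$. There are a unit vector $u\in Y$, a norming functional $f$ of $u$, and $a,w\in Y$ such that*
$$\|u-w\|<1/\tau,\qquad\|a-w\|<\eta\|w\|,\qquad f(a)<0<f(w). \tag{9}$$
*They can be chosen so that all norming functionals of $u$ agree with $f$ at $a$ and $w$.*

**Proof.** Take $u,f,g$ as in (5) with $\|f-g\|>\tau(f-g)(u)$. There is $e_0$ with $\|e_0\|<1/\tau$ and $(f-g)(e_0)>(f-g)(u)$. For $w=u-e_0$ we obtain $0<f(w)<g(w)\le\eta\|w\|$. Choose $\lambda$ strictly between $f(w)$ and $\eta\|w\|$, and put $a=w-\lambda u$. Then (9) holds.

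The norm of $E=\operatorname{span}\{u,w\}$ is differentiable on a dense set. For small $t>0$, choose a point of differentiability $u_1=u-ta+e\in E$ with $\|e\|<t|f(a)|/2$. Its norming functionals agree on $E$, and they are negative at $a$ by (8). Replace $u$ by $u_1/\|u_1\|$ and $f$ by one of these functionals. The inequality $\|u-w\|<1/\tau$ persists for small $t$, and it implies $f(w)>0$. □

## 3. An LK algorithm above the threshold

**Assumption 3.1.**

(H0) The $F_i$ are continuously differentiable on $D$. System (1) has a solution $\bar x$, the initial guess $x_0\ne0$ satisfies $D_p(\bar x,x_0)\le p^{-1}\|\bar x\|^p$, and $\mathcal B:=\{x:D_p(\bar x,x)\le D_p(\bar x,x_0)\}\subset D$.

(H1) Condition (2) holds for all $x,x'\in\mathcal B$ and all $i$.

(H2) $\|F_i'(x)\|\le1$ for all $x\in\mathcal B$ and all $i$.

These are conditions (A0), (A1) and (A3) of [12]. By (6), the inequality in (H0) holds whenever $\|\bar x-x_0\|\le\|x_0\|/p$. Formula (6) also gives
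$$\|x\|\le q\|\bar x\|,\qquad \|\bar x\|\,\|x\|^{p-1}\ge p^{-1}\|\bar x\|^p-D_p(\bar x,x)\qquad(x\in\mathcal B). \tag{10}$$

**Algorithm 3.1.** Choose $\tau>\tau_Y$ and $\kappa>0$ with
$$\theta:=(1-\eta)(1-\tau_Y/\tau)-\kappa>0.$$
Run the iteration of section 1.1. In an active step take $\nu_n=t_n\|x_n\|^{p-1}$, where $t_n\in(0,1]$ solves
$$\psi(t_n)=\min\left\{\frac{\kappa\|R_n\|}{C_q\|x_n\|},\ \psi(1)\right\}. \tag{11}$$
In an inactive step put $t_n=\nu_n=0$. After termination the sequence is regarded as constant.

**Remark 3.1.** Under (4), the value $\kappa=c(1-\eta-(1+\eta)/\tau)$ with $0<c<1$ is allowed, and it gives exactly the iterates of [12, algorithm 3.1]. There, as here, the steps shrink as $\tau$ approaches its lower limit.

**Lemma 3.2 (Monotonicity).** *Under assumption 3.1, the iterates of algorithm 3.1 remain in $\mathcal B$, and $\inf_n\|x_n\|>0$. Every solution $\hat x\in\mathcal B$ of (1) satisfies*
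$$D_p(\hat x,x_{n+1})\le D_p(\hat x,x_n)-\theta\nu_n\|R_n\|. \tag{12}$$

**Proof.** Suppose that $0\ne x_n\in\mathcal B$ and that step $n$ is active. By (6), (7) and (H2),
$$D_p(\hat x,x_{n+1})-D_p(\hat x,x_n)\le-\nu_nf_n\big(F'_{i_n}(x_n)(x_n-\hat x)\big)+C_q\psi(t_n)\|x_n\|\nu_n.$$
By (H1), lemma 2.3 applies with $w=F_{i_n}(x_n)-y_{i_n}$. It bounds the first term by $-(1-\eta)(1-\tau_Y/\tau)\nu_n\|R_n\|$. By (11), the second term is at most $\kappa\nu_n\|R_n\|$. This proves (12).

Taking $\hat x=\bar x$ shows that $x_{n+1}\in\mathcal B$. Up to the first active step we have $x_n=x_0$. Afterwards, the right-hand side of the second inequality in (10) is positive and nondecreasing along the iterates. This completes the induction and bounds $\|x_n\|$ from below. □

**Lemma 3.3 (Termination).** *Let assumption 3.1 hold. If all $\delta_i>0$, algorithm 3.1 terminates. If all $\delta_i=0$, then $R_n\to0$.*

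**Proof.** Summing (12) gives
$$\theta\sum_n\nu_n\|R_n\|\le D_p(\bar x,x_0). \tag{13}$$
Since $\|x_n\|$ is bounded above and away from zero, there is $c>0$ such that every active step satisfies
$$\nu_n\ge c\,\psi^{-1}\big(\min\{c\|R_n\|,\psi(1)\}\big). \tag{14}$$
So, for each $\epsilon>0$, only finitely many active steps have $\|R_n\|\ge\epsilon$. Both assertions follow. □

## 4. Convergence analysis

We give a full proof of convergence, since the proof of [12, theorem 4.2] replaces $x_n-\bar x$ by $x_k-\bar x$ inside a telescoping sum, a step we could not justify. We use instead the minimal residual argument of [6], applied to cycles as is usual for Kaczmarz methods (compare [9]).

**Theorem 4.1 (Convergence for exact data).** *Under assumption 3.1, with all $\delta_i=0$, the iterates of algorithm 3.1 converge strongly to a solution $\tilde x\in\mathcal B$ of (1).*

**Proof.** Let $I_j$ be the $j$th cycle and $r_j=\max_{k\in I_j}\|R_k\|/\|x_k\|$. Then $r_j\to0$. If some $r_j$ vanishes, a solution has been reached, so assume that none does. The letter $C$ denotes constants independent of the indices.

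If the maximum defining $r_j$ is attained at $k'$, then $t_k\le t_{k'}$ for all $k\in I_j$. Hence $\nu_kr_j\le C\nu_{k'}\|R_{k'}\|$, and (13) gives
$$\sum_j\sum_{k\in I_j}\nu_kr_j<\infty. \tag{15}$$
Lemma 2.1 and (11) give $\|x_{k+1}-x_k\|\le C\|R_k\|$. By (H1) and (H2), each $F_i$ is Lipschitz on $\mathcal B$ with constant $(1-\eta)^{-1}$. Therefore
$$\|F_i(x_{jm})-y_i\|\le Cr_j\qquad\text{for all }i,j. \tag{16}$$

Choose $j_1<j_2<\cdots$ with $r_{j_l}=\min_{j\le j_l}r_j$, and let $n=j_lm<n'=j_{l'}m$. For $k\in I_j$ with $j<j_{l'}$, (H1) and (16) yield
$$\|F'_{i_k}(x_k)(x_{n'}-\bar x)\|\le(1+\eta)\big(2\|R_k\|+\|F_{i_k}(x_{n'})-y_{i_k}\|\big)\le Cr_j.$$
It follows that
$$\begin{aligned}D_p(x_{n'},x_n)&=D_p(\bar x,x_n)-D_p(\bar x,x_{n'})+\langle x_{n'}-\bar x,J_p(x_{n'})-J_p(x_n)\rangle\\&\le D_p(\bar x,x_n)-D_p(\bar x,x_{n'})+C\sum_{j\ge j_l}\sum_{k\in I_j}\nu_kr_j.\end{aligned}$$
By (12) and (15), this tends to zero as $l\to\infty$. Thus $(x_{j_lm})$ converges to some $\tilde x\in\mathcal B$, which solves (1) by (16). The sequence $D_p(\tilde x,x_n)$ is nonincreasing and has a null subsequence. Hence $x_n\to\tilde x$. □

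**Theorem 4.2 (Semi-convergence).** *Let assumption 3.1 hold and let $Y$ be uniformly smooth. As the positive noise levels $\delta_1,\dots,\delta_m$ tend to zero, the output of algorithm 3.1 converges strongly to the solution $\tilde x$ of theorem 4.1.*

**Proof.** Mark the noisy iteration with a superscript $\delta$. We show by induction that $J_p(x_n^\delta)\to J_p(x_n)$ for each $n$. If this holds for $n$, then $x_n^\delta\to x_n\ne0$ and $R_n^\delta\to R_n$. If $R_n\ne0$, the noisy step is eventually active, and all terms in (3) converge, because norming functionals in $Y$ depend continuously on nonzero vectors. If $R_n=0$, then $\nu_n^\delta\to0=\nu_n$. In both cases the claim follows for $n+1$.

By (12), the output $x^\delta$ satisfies $D_p(\tilde x,x^\delta)\le D_p(\tilde x,x_n^\delta)$ for every $n$. Hence $\limsup D_p(\tilde x,x^\delta)\le D_p(\tilde x,x_n)$. Now let $n\to\infty$. □

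## 5. Lower bounds

All examples have $m=1$. Repeating the equation gives examples for any $m$.

### 5.1. Bending a linear operator

Lemma 2.4 describes a bad configuration at one pair of points, whereas (2) must hold at all pairs. A logarithmic cut-off realizes the configuration with an arbitrarily small loss in $\eta$.

**Lemma 5.1.** *Let $0<\eta'<\eta$ and $\varepsilon>0$. There are $\varepsilon_0\in(0,\varepsilon)$ and an odd function $\phi\in C^\infty(\mathbb R)$ with*
$$0\le\phi'\le1,\qquad\phi(t)=t\ \text{ for }|t|\le\varepsilon_0,\qquad\phi'(t)=0\ \text{ for }|t|\ge\varepsilon,$$
*and with the following property. Let $Z$ be a normed space, and let $B\in\mathcal L(Z,Y)$, $\lambda\in Z^*$ and $b\in Y$ satisfy*
$$|\lambda(h)|\,\|b\|\le\eta'\|Bh\|\qquad(h\in Z). \tag{17}$$
*Then $G(z)=Bz+\phi(\lambda(z))b$ satisfies (2) on all of $Z$.*

**Proof.** Define $\vartheta>0$ by $(1+2\vartheta)\eta'=\eta$. Let $\chi$ be smooth and nonincreasing, with $|\chi'|\le1$, $\chi=1$ on $(-\infty,-2]$ and $\chi=0$ on $[0,\infty)$. Define $\phi$ by
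$$\phi(0)=0,\qquad\phi'(t)=\chi\big(\vartheta\log(|t|/\varepsilon)\big).$$
It has the listed properties with $\varepsilon_0=\varepsilon e^{-2/\vartheta}$.

For $t\ne t'$, let $\mu\in[0,1]$ be the mean of $\phi'$ between $t$ and $t'$. We claim that
$$|\mu-\phi'(t)|+\mu\le1+2\vartheta. \tag{18}$$
If $\mu\le\phi'(t)$, the left-hand side equals $\phi'(t)\le1$. This covers $t=0$. It remains to show that $\mu\le\phi'(t)+2\vartheta$ for $t\ne0$.

We have $\phi'(v)-\phi'(t)\le\vartheta\log_+|t/v|$, so it suffices to bound the mean of $\log_+|t/v|$ between $t$ and $t'$ by $2$. By scaling, take $t=1$. The mean is zero if $t'>1$. It is at most $\int_0^1\log(1/v)\,dv=1$ if $0\le t'<1$. If $t'<0$, the integral is at most $2$ and the interval has length at least $1$. This proves (18).

Now let $h=z'-z$, $t=\lambda(z)$ and $t'=\lambda(z')$. If $t=t'$, the remainder in (2) vanishes. Otherwise put $S=|\lambda(h)|\|b\|$. By (18) and (17), the remainder has norm
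$$|\mu-\phi'(t)|S\le(1+2\vartheta)S-\mu S\le\eta(\|Bh\|-\mu S)\le\eta\|G(z')-G(z)\|.\qquad\square$$

**Lemma 5.2.** *Let $1\le\tau<\tau_Y$. There are an injective $C^\infty$ curve $\gamma$ in a finite-dimensional subspace of $Y$, numbers $\beta,\varepsilon_0\in(0,1)$ and $t_*,T>1$, and vectors $z,z_*$ of norm at most $\beta$, with the following properties.*

*(i) $\gamma(0)=0$, all derivatives of $\gamma$ of positive order are bounded, and $\gamma$ satisfies (2) on $\mathbb R$.*

*(ii) $\|\gamma(t_*)-z_*\|>\tau\beta$, and every norming functional of $\gamma(t_*)-z_*$ vanishes at $\gamma'(t_*)$.*

*(iii) $\|\gamma(t)-z\|>\tau\beta$ for all $t\ge1-\varepsilon_0$.*

*(iv) For $1-\varepsilon_0\le t<1$, every norming functional of $\gamma(t)-z$ is negative at $\gamma'(t)$.*

*(v) If $|t|>T$ and $\|z'\|\le1$, then $\gamma(t)\ne z'$, and every norming functional of $\gamma(t)-z'$ is positive at $t\gamma'(t)$.*

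**Proof.** Take $u,f,a,w$ from lemma 2.4 and put $M=\|w\|+\|a-w\|$. Choose $\beta$ with $\|u-w\|<\beta<1/\tau$, and then $\varepsilon\in(0,1)$ with
$$2M\varepsilon<\min\{\beta-\|u-w\|,\ 1-\tau\beta\}.$$
Apply lemma 5.1 with $\eta'=\|a-w\|/\|w\|$, and set
$$\gamma(t)=tw+\big(\phi(t-1)+\phi(1)\big)(a-w),\qquad z=\gamma(1)-u.$$
Up to translations, $\gamma$ is the map $G$ for $Bt=tw$, $\lambda(t)=t$ and $b=a-w$. So (i) holds. The curve is injective because $\|a-w\|<\|w\|$. Moreover, $\|\gamma'\|\le M$, $|\phi|\le\varepsilon$ and $\|z\|\le\|u-w\|+M\varepsilon$.

Since $\gamma'(1)=a$ and $\gamma'(1+\varepsilon)=w$, there is $t_*\in(1,1+\varepsilon)$ with $f(\gamma'(t_*))=0$. Put $z_*=\gamma(t_*)-u$. Then $\|z_*\|\le\|z\|+M\varepsilon\le\beta$, and (ii) follows from the last assertion of lemma 2.4.

Next,
$$\gamma(t)-z=u+(t-1)w+\phi(t-1)(a-w).$$
For $t\ge1-\varepsilon_0$, the value of $f$ on this vector is at least $1-M\varepsilon>\tau\beta$, which proves (iii). For $1-\varepsilon_0\le t<1$, the vector equals $u-(1-t)a$ and $\gamma'(t)=a$, so (8) proves (iv).

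Finally, let $T=2+4/\|w\|$. For $|t|>T$ we have $\gamma'(t)=w$ and $\|\gamma(t)-z'-tw\|\le2$. Hence $\gamma(t)\neq z'$, and any norming functional of $\gamma(t)-z'$ is at least $|t|\|w\|-4>0$ at $tw$. □

### 5.2. Failure of the iteration

**Theorem 5.3 (Sharpness in every data space).** *Let $1\le\tau<\tau_Y$, and let $x_0\notin\{0,\bar x\}$ satisfy $D_p(\bar x,x_0)\le p^{-1}\|\bar x\|^p$. For every sufficiently small $\delta>0$ there are a $C^\infty$ operator $F:X\to Y$ satisfying assumption 3.1 with solution $\bar x$, and data of noise level $\delta$, such that*
$$x_n=x_0\quad\text{and}\quad\|F(x_n)-y^\delta\|>\tau\delta\qquad\text{for all }n.$$
*This holds for all choices of $\nu_n$ and $f_n$ in (3).*

**Proof.** Choose $x^*\in X^*$ with $\langle x_0-\bar x,x^*\rangle=t_*$, and set
$$F(x)=\frac\delta\beta\,\gamma(\langle x-\bar x,x^*\rangle),\qquad y=0,\qquad y^\delta=\frac\delta\beta\,z_*.$$
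Condition (2) holds on $X$, and $\|F'\|\le1$ for small $\delta$. By lemma 5.2(ii), the residual at $x_0$ exceeds $\tau\delta$, and $F'(x_0)^*$ annihilates all its norming functionals. □

Together with lemma 3.3 and proposition 2.2(c), this shows that (4) can be improved if and only if $Y$ is uniformly non-square.

In theorem 5.3 the operator depends on $\delta$ and $x_0$. The next example removes both dependences.

**Theorem 5.4 (A fixed ill-posed problem).** *Let $X=\ell^p$, and let $Y$ be $\ell^s$ or $L^s(0,1)$ with $1\le s\le\infty$. Let $1\le\tau<\tau_Y$ and $\bar x\ne0$. There is a compact, injective $C^\infty$ operator $F:X\to Y$, satisfying (2) and $\|F'\|\le1$ on $X$, with the following property.*

*For every $x_0$ in a dense $G_\delta$ subset of $X$, there are arbitrarily small $\delta>0$ and data with $\|y^\delta-F(\bar x)\|\le\delta$ for which (3) never terminates. This holds for all choices of $f_n$ and all step sizes $0\le\nu_n\le\|x_n\|^{p-1}$.*

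Assumption 3.1 holds for those $x_0$ which are close to $\bar x$. The step sizes include (11) for every $\kappa>0$.

**Proof.** *The operator.* The space $Y$ contains an isometric copy of $Z=\ell^s(Y)$ if $s<\infty$, and of $Z=c_0(Y)$ if $s=\infty$. Coordinates are denoted by superscripts. Let $M\ge\sup\|\gamma'\|$, and for $i\ge1$ put $d_i=2^{-i}$, $\sigma_i=2^{-i^2}/M$ and $t^i(x)=(x^i-\bar x^i)/d_i$. Define
$$F(x)=\big(\sigma_id_i\,\gamma(t^i(x))\big)_{i\ge1}\in Z.$$
For $j\ge1$, the $j$th derivative of block $i$ is bounded by $C_j\sigma_id_i^{1-j}$, which is summable in $i$. Hence $F$ is smooth and compact, and $\|F'\|\le\sum_i2^{-i^2}<2/3$. Injectivity and (2) hold block by block, and $F(\bar x)=0$.

The points $x_0$ with $t^k(x_0)>1$ for infinitely many $k$ form a dense $G_\delta$ set. Fix such a point and such an index $k$. Let $\delta=\sigma_kd_k\beta$, and let $y^\delta$ have block $k$ equal to $\sigma_kd_kz$ and all other blocks zero.

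Write $x_n^*=J_p(x_n)$, so that $x_n^{*i}=|x_n^i|^{p-1}\operatorname{sgn}x_n^i$. Let $(f_n^i)_i$ represent the restriction of $f_n$ to $Z$. Equality in Hölder's inequality gives $f_n^i(R_n^i)=\|f_n^i\|\|R_n^i\|$. So, if $R_n^i\ne0$, then $f_n^i$ is a nonnegative multiple of a norming functional of $R_n^i$. An active step reads
$$x_{n+1}^{*i}=x_n^{*i}-\nu_n\sigma_if_n^i\big(\gamma'(t^i(x_n))\big), \tag{19}$$
and it changes this coordinate by at most $2^{-i^2}\nu_n$.

*The step sizes are bounded independently of $k$.* Put $b_i=\max\{|x_0^i|,|\bar x^i|+Td_i\}^{p-1}$, so that $b\in\ell^q$. If $|x_n^{*i}|>b_i$, then $|t^i(x_n)|>T$ and $t^i(x_n)$ has the sign of $x_n^{*i}$. By lemma 5.2(v), the increment in (19) is then zero or has the opposite sign. Induction gives
$$|x_n^{*i}|\le b_i+2^{-i^2}\max_{l<n}\nu_l.$$
Since $\nu_l\le\|x_l^*\|$, we get $\|x_n^*\|\le\|b\|_q+\frac23\max_{l<n}\|x_l^*\|$. Hence $\nu_n\le\|x_n^*\|\le3\|b\|_q$.

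*Coordinate $k$ is trapped.* If $t^k(x_n)\in[1-\varepsilon_0,1)$, then $t^k(x_{n+1})\ge t^k(x_n)$ by (19) and lemma 5.2(iv). To pass in one step from $t^k\ge1$ to $t^k<1-\varepsilon_0$, the coordinate $x_n^{*k}$ would have to decrease by at least $c(\varepsilon_0d_k)^{\max\{1,p-1\}}$, where $c>0$ depends only on $p$ and $\|\bar x\|$. For large $k$ this exceeds $3\|b\|_q2^{-k^2}$, so it is impossible.

Thus $t^k(x_n)\ge1-\varepsilon_0$ for all $n$, and lemma 5.2(iii) gives $\|R_n\|\ge\|R_n^k\|>\tau\delta$. □

### 5.3. Arbitrary algorithms

The preceding traps could be avoided by a method that searches globally along single coordinates. In Lebesgue spaces the relevant direction can be hidden from every method.

Fix $x_0\in X$ with $\|x_0\|=2p$, and let $D=\{x:\|x\|<q(2p+2)\}$. Let $\mathcal P_\delta$ be the class of pairs $(F,y^\delta)$ such that

- $F:D\to Y$ is $C^\infty$ and satisfies (2) and $\|F'\|\le1$ on $D$;
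- $\|F(\bar x)-y^\delta\|\le\delta$ for some $\bar x$ with $\|\bar x-x_0\|\le1$.

By (10), these problems satisfy assumption 3.1 with $y=F(\bar x)$.

An *algorithm* knows $y^\delta$ and all parameters. It chooses points $x\in D$, adaptively and possibly at random, and at each of them it receives $F(x)$ and the whole operator $F'(x)$. Other computations are free. It *succeeds* if it returns $x\in D$ with $\|F(x)-y^\delta\|\le\tau\delta$. Let $Q(\tau,\delta)\le\infty$ be the least bound on the number of evaluations under which some algorithm succeeds with probability at least $1/2$ on every member of $\mathcal P_\delta$.

**Lemma 5.5.** *Let $Y=L^s(\mu)$, $1\le s<\infty$, and $1\le\tau<\tau_Y$. There are functions $a,w$ on a finite probability space $\Omega_0$ with*
$$\mathbb Ea=0,\qquad\|1-w\|_s<1/\tau,\qquad0<\|a-w\|_s<\eta\|w\|_s.$$

**Proof.** For $s>1$, start from (9). The functional $f=|u|^{s-1}\operatorname{sgn}u$ depends continuously on $u$, and the inequalities are strict. We may therefore assume that $u,a,w$ are simple and that $u\ne0$ on the union of their supports. Equip this set with the finite algebra generated by the three functions and the probability measure $|u|^s\,d\mu$. Division by $u$ is an isometry which turns $u$ into $1$ and $f$ into $\mathbb E$. Now $\mathbb Ea<0<\mathbb Ew$, and we replace $a$ by the point of $[a,w]$ with mean zero.

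For $s=1$, choose $\lambda$ with $(1-\eta)/(1+\eta)<\lambda<1/\tau$. Let $e$ equal $1/\epsilon$ with probability $\epsilon<\lambda$, and zero otherwise. Put $a=1-e$ and $w=1-\lambda e$. Then $\|1-w\|_1=\lambda$, $\|a-w\|_1=1-\lambda$ and $\|w\|_1=1+\lambda-2\epsilon$. Any sufficiently small $\epsilon$ works. □

**Theorem 5.6 (The threshold for all algorithms).** *Let $Y=L^s(\mu)$ be infinite dimensional, with $1\le s\le\infty$.*

*(a) If $\tau>\tau_Y$, then $Q(\tau,\delta)<\infty$ for all $\delta>0$. If also $X$ is a Hilbert space and $p=2$, then $Q(\tau,\delta)\le C\delta^{-2}$ for $\delta\le1$, with $C$ independent of $\dim X$.*

*(b) If $1\le\tau<\tau_Y$ and $\dim X=\infty$, then $Q(\tau,\delta)=\infty$ for all sufficiently small $\delta>0$.*

*(c) Let $1\le\tau<\tau_Y$, let $X=\mathbb R^d$ be Euclidean, and let $p=2$. Put $\alpha=1/2-1/s$ if $2<s<\infty$, and $\alpha=0$ otherwise. There is $c>0$, independent of $d$, such that $Q(\tau,\delta)\ge e^{cd}$ for all large $d$ and all $0<\delta\le cd^{-\alpha}$.*

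Hiding a direction from an oracle is a classical idea; see Nemirovsky and Yudin [14]. Here it must be done without increasing $\eta$. We achieve this by taking independent copies of the pair in lemma 5.5.

**Proof.** (a) By (6), $p^{-1}\|\bar x\|^p-D_p(\bar x,x_0)\ge(2p)^{p-1}$. So (10) and (12) bound $\|x_n\|$ above and away from zero, uniformly on $\mathcal P_\delta$. Then (13) and (14) bound the number of steps of algorithm 3.1 uniformly. In a Hilbert space $\psi(t)=(\sqrt{1+t^2}-1)/t\le t/2$, which gives the bound $C\delta^{-2}$.

For (b) and (c), note that $Y$ contains isometric copies of $L^s(\Omega)$ for all finite probability spaces $\Omega$. If $s=\infty$, it also contains $L^1(\Omega)$, because $\ell^1_n$ embeds isometrically in $\ell^\infty_{2^n}$. Since $L^1$ and $L^\infty$ have the same threshold, we may assume $s<\infty$ and work in $L^s(\Omega)$.

*Step 1: a linear operator.* Take $a,w,\Omega_0$ from lemma 5.5. For integers $N,L\ge1$, let $\Omega=\{1,\dots,N\}\times\Omega_0^L$ carry the product measure, uniform on the first factor. Write its points as $(i,\omega_1,\dots,\omega_L)$. Let $H=\mathbb R^{N\times L}$ have the Euclidean norm $|\cdot|$, and let $h_i$ denote row $i$ of $h\in H$. Define
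$$(Ah)(i,\omega)=\sqrt N\sum_{l=1}^Lh_{il}\,a(\omega_l).$$
The variables $a(\omega_l)$ are independent, bounded and centred. By Hoeffding's inequality, for fixed $i$ the sum has $L^s$ norm at most $C_1|h_i|$, with $C_1$ depending only on $a$ and $s$. Therefore
$$\|Ah\|_s\le C_1N^{1/2-1/s}\Big(\sum_i|h_i|^s\Big)^{1/s}\le C_1N^\alpha|h|. \tag{20}$$
Since $\mathbb E(Ah)=0$, we also have
$$\|Ah-1\|_s\ge1\qquad(h\in H). \tag{21}$$

*Step 2: hidden perturbations.* For $v\in\{1,\dots,L\}^N$, let $h^v$ be the unit vector with entries $N^{-1/2}$ at the positions $(i,v_i)$ and zero elsewhere. Put $\lambda_v(h)=\langle h,h^v\rangle$ and $\zeta_v(i,\omega)=\omega_{v_i}$. The variable $\zeta_v$ has the law of $\Omega_0$ and is independent of $i$. Conditioning first on $(i,\zeta_v)$ and then averaging over $i$, we obtain
$$\mathbb E[Ah\mid\zeta_v]=\lambda_v(h)\,a(\zeta_v).$$
Also $Ah^v=a(\zeta_v)$.

Set $b_v=(a-w)(\zeta_v)$ and $B_vh=Ah-\lambda_v(h)b_v$. Then $\mathbb E[B_vh\mid\zeta_v]=\lambda_v(h)w(\zeta_v)$. Conditional expectation is a contraction on $L^s$, so
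$$\|B_vh\|_s\ge|\lambda_v(h)|\,\|w\|_s.$$
This is (17) with $\eta'=\|a-w\|_s/\|w\|_s<\eta$.

Choose $\varepsilon>0$ such that $\beta:=\|1-w\|_s+\varepsilon\|a-w\|_s<1/\tau$, and take $\phi$ and $\varepsilon_0$ from lemma 5.1. None of these depends on $N$, $L$ or $v$. The maps $G_v(h)=B_vh+\phi(\lambda_v(h))b_v$ satisfy (2), and $\|G_v'\|\le C_2N^\alpha$ by (20). Since $B_vh^v=w(\zeta_v)$ and $|\phi|\le\varepsilon$,
$$\|G_v(h^v)-1\|_s\le\beta,\qquad G_v(h)=Ah\ \text{ if }|\lambda_v(h)|<\varepsilon_0. \tag{22}$$

*Step 3: transfer to $X$.* We need $P\in\mathcal L(X,H)$ with $\|P\|\le2$ such that every unit vector of $H$ has a preimage of norm at most one. In case (c), take a coordinate projection, assuming $NL\le d$. In case (b), Dvoretzky's theorem gives a linear map $U:H\to X^*$ with $|h|\le\|Uh\|\le2|h|$. By reflexivity and the Hahn–Banach theorem, $P=U^*$ has the required properties. Define
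$$F_v(x)=\frac\delta\beta\,G_v(P(x-x_0)),\qquad F_0(x)=\frac\delta\beta\,AP(x-x_0),\qquad y^\delta=\frac\delta\beta\cdot1.$$
By (22), all pairs $(F_v,y^\delta)$ belong to $\mathcal P_\delta$ provided that
$$\delta\le\beta/(C_2N^\alpha). \tag{23}$$

*Step 4: counting evaluations.* Say that $x\in D$ *detects* $v$ if $|\lambda_v(P(x-x_0))|\ge\varepsilon_0$. If $x$ does not detect $v$, then $F_v=F_0$ near $x$, and (21) gives
$$\|F_v(x)-y^\delta\|\ge\delta/\beta>\tau\delta.$$
Choose $v$ uniformly at random, and let $\pi$ be the supremum over $x\in D$ of the probability that $x$ detects $v$.

Consider a deterministic algorithm with at most $Q$ evaluations, extended arbitrarily to answers that cannot occur in $\mathcal P_\delta$. Run it on $F_0$. Its evaluation points and its output are at most $Q+1$ points, independent of $v$. If none of them detects $v$, the run on $F_v$ is identical and fails. So the algorithm succeeds with probability at most $(Q+1)\pi$. Averaging gives the same bound for randomized algorithms. Hence, under (23),
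$$Q(\tau,\delta)+1\ge1/(2\pi). \tag{24}$$

There is $\Lambda$, depending only on $p$, such that $h=P(x-x_0)$ satisfies $|h|\le\Lambda$ for all $x\in D$.

For (b), take $N=1$. At most $\Lambda^2/\varepsilon_0^2$ entries of $h$ have modulus at least $\varepsilon_0$, so $\pi\le\Lambda^2/(\varepsilon_0^2L)$. Condition (23) does not involve $L$. Letting $L\to\infty$ in (24) proves (b).

For (c), take $L=\lceil4\Lambda^2/\varepsilon_0^2\rceil$ and $N=\lfloor d/L\rfloor$. The sum $\lambda_v(h)=N^{-1/2}\sum_ih_{i,v_i}$ has independent terms, bounded by $N^{-1/2}|h_i|$. Its mean has modulus at most $\Lambda/\sqrt L\le\varepsilon_0/2$. Hoeffding's inequality gives
$$\pi\le2\exp\big(-N\varepsilon_0^2/(8\Lambda^2)\big).$$
Together with (23) and (24), this proves (c). □

Since $F_v$ and $F_0$ agree near every non-detecting point, the lower bounds remain valid if each evaluation returns derivatives of all orders.

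## 6. Conclusions and future work

When the step size may be adapted to $\tau$, the infimum of the discrepancy parameters that guarantee termination of the LK iteration is $\xi_{Y^*}(\eta)$. It depends neither on $X$ nor on the number of equations. Condition (4) of [12] can thus be improved in every uniformly smooth data space, which is the setting of the semi-convergence theorem there. It cannot be improved for $L^1$ or $L^\infty$ data. For infinite-dimensional $X$ and infinite-dimensional Lebesgue data spaces, no method with a uniform bound on its number of evaluations has a smaller threshold.

We have not treated the endpoint $\tau=\tau_Y$, or step sizes prescribed independently of $\tau$. It also remains open which data spaces beyond the Lebesgue scale admit the lower bound of theorem 5.6.
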